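\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\CRdet}{\operatorname{CR}_{\mathrm{det}}}
\newcommand{\CRrand}{\operatorname{CR}_{\mathrm{rand}}}

\title{An Asymptotically Tight Budget-Independent Ratio for\\
Dynamic Mixture-of-Experts Serving with Convex Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Dynamic Mixture-of-Experts Serving, $k$ replicas are moved online among $m$
experts.  A round costs the movement plus the largest latency $r_i\,g(x_i)$,
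where expert $i$ has workload $r_i$ and $x_i$ replicas.  For $g(x)=1/(1+x)$,
D'Ambrosio obtained a deterministic competitive ratio independent of $k$.  We
determine how far this extends to other positive nonincreasing curves $g$.  For
convex $g$, let
\[
 J=\sup_{y\geq1}\frac{g(y-1)}{g(y)},\qquad
 E=\sup_{y\geq1}\,y\,\frac{g(y-1)-g(y)}{g(y)},\qquad
 \kappa=\max\{J,\ln(1+E)\}.
\]
When $\kappa$ is finite, the optimal ratios in the worst case over all $m$ and
$k$ satisfy
\[
 \boxed{\kappa-2\ln\kappa-5\leq\CRrand(g)\leq\CRdet(g)
        \leq\kappa+7\sqrt\kappa+25}.
\]
Both are therefore $(1+o(1))\kappa$ as $\kappa\to\infty$.  Without convexity,
we determine the deterministic ratio up to an absolute factor.  We also prove
that a budget-independent ratio exists, with or without randomization, exactly
when halving an allocation raises latency by a bounded factor.

The lower bounds come from three explicit workload constructions.  The upper
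bound is a deterministic integral algorithm that combines fractional paging
with at most two active timers per expert.  The bottleneck objective is
essential to the agreement of the two ratios.  If latencies are summed, then
for $g(x)=(1+x)^{-p}$ with $p\geq1$ the deterministic ratio is $\Theta(2^p)$
and the randomized ratio is $\Theta(p)$.
\end{abstract}

\section{Introduction}

A Mixture-of-Experts (MoE) server can shorten the latency of a busy expert by
giving it more replicas, but every reassignment has a price.  Huang, Lou, and
Xiao introduced the online problem with reciprocal latency $r/(1+x)$ and gave a
randomized $O(\sqrt{\log k})$-competitive algorithm~\cite{HLX}.  The dependence
on the budget $k$ was soon removed.  Vergeres obtained a randomized factor of
$48$ (\cite{Vergeres}, as reported in~\cite{DAmbrosio}).  D'Ambrosio obtained a
deterministic constant~\cite{DAmbrosio} by rounding the output of a
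positive-body chaser~\cite{BBLS}.  The only lower bound stated
in~\cite{DAmbrosio} for this problem is one.

D'Ambrosio singles out two features of the objective.  Halving an allocation at
most doubles its latency, and the objective is a maximum over experts.  From
these come two conclusions: the ratio is independent of $k$, and randomization
does not improve its order.  This raises the question of whether either feature
is necessary, and of what ratio is possible when latency follows another curve.

This paper answers these questions.  A bounded halving factor is necessary and
sufficient for a budget-independent ratio, but it does not determine that
ratio.  For example, the curves $(B+x)^{-p}$ with $B\geq1$ all have halving
factor $2^p$.  Their optimal ratio is about $2^p$ for $B=1$ and about $\ln p$
for $B\geq p$.  For a convex curve, two other numbers decide the answer.  The
\emph{jump} $J$ is the largest factor gained from one replica, and it is paid
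in full.  The \emph{elasticity} $E$ compares relative gain in latency with
relative growth in allocation, and only its logarithm is paid.  To first order,
the optimal ratio is the larger of these two costs.

The elasticity lower bound adapts the classical random instance for paging.
The randomized jump bound uses the maximum in the objective.  An oblivious
adversary can request almost every expert at once, and so find the algorithm's
shortfall without knowing where it is.

The main difficulty is to match both bounds with one deterministic algorithm.
Against the jump instance it must move slowly, so that movement is negligible
beside service.  Against the elasticity instance it must move quickly, so that
service is negligible beside movement.  Our algorithm normally follows a fast
fractional process.  It switches to a slow timer when the curve is steep and
the fractional process has nearly acquired the next replica.  Obsolete timers
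must be erased, and a plateau in the fractional process pays for the erasures.

\paragraph{Contribution.}
We give the budget-independent ratio of every convex latency curve, including
its leading constant as the ratio grows, for deterministic and randomized
algorithms.  For nonconvex curves we give the deterministic ratio up to an
absolute factor.  We also show that replacing the maximum by a sum can make
randomization exponentially helpful.

\paragraph{Verification.}
The proofs are written out in full and have not been machine-checked.  They use
no chasing or rounding theorem as a premise.  The only outside facts are the
coupon-collector mean and the elementary renewal theorem.
Section~\ref{sec:related} credits the techniques that we adapt.

\section{Model and main result}

A \emph{latency curve} is a nonincreasing function
$g:\Z_{\geq0}\to(0,\infty)$.  For $m,k\geq1$, an \emph{allocation} is a vector
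in $\Z_{\geq0}^m$ with coordinate sum $k$.  An instance specifies an initial
allocation $x_0$.  In round $t$ the algorithm learns $r_t\in\R_{\geq0}^m$, then
selects an allocation $x_t$ at cost
\[
 f_t(x_t)+\lVert x_t-x_{t-1}\rVert_1,
 \qquad f_t(x)=\max_{i\in[m]}r_{t,i}\,g(x_i).
\]
Transferring one replica thus costs two.  The model of~\cite{HLX,DAmbrosio} is
the case $g(x)=1/(1+x)$.

Let $\OPT$ be the least cost of an offline sequence of allocations.  Define
$\CRdet(g,k)$ as the infimum of all $c$ such that, for every $m$ and $x_0$,
some deterministic online algorithm has $\ALG\leq c\cdot\OPT+A$ on all finite
inputs.  The constant $A$ may not depend on the workloads or the horizon.
Define $\CRrand(g,k)$ in the same way, with expected cost against an oblivious
adversary.  We study the budget-independent ratios
\[
 \CRdet(g)=\sup_{k\geq1}\CRdet(g,k),\qquad
 \CRrand(g)=\sup_{k\geq1}\CRrand(g,k).
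\]

\paragraph{Parameters of the latency curve.}
Let $h$ be the \emph{envelope} of $g$, the largest convex function on
$[0,\infty)$ that is at most $g$ at the integers.  With suprema over integers,
put
\[
 J=\sup_{x\geq0}\frac{g(x)}{h(x+1)},\qquad
 E=\sup_{y\geq1}\,y\,\frac{h(y-1)-h(y)}{h(y)},\qquad
 G=\sup_{x\geq0}\frac{g(x)}{h(x)},
\]
and $\kappa=\max\{J,\ln(1+E)\}$.  If $g$ is convex, then $h$ is its linear
interpolation, $G=1$, and $J$ and $E$ are as in the abstract.

\begin{theorem}[Budget-independent ratio]\label{thm:main}
Let $g$ be a latency curve.  If $\kappa=\infty$, then
$\CRrand(g)=\CRdet(g)=\infty$.  Otherwise the following hold.
\begin{enumerate}
\item[(a)] For all $m$, $k$, and $x_0$, a deterministic online algorithm
achieves
\[
 \ALG\leq c\cdot\OPT+2ck,\qquad c=\kappa+7\sqrt\kappa+25G.
\]
\item[(b)] $\CRdet(g)\geq\max\{J,\ \kappa-2\ln\kappa-5\}$.
\item[(c)] If $g$ is convex, the bound in \textup{(b)} also holds for
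$\CRrand(g)$.
\end{enumerate}
\end{theorem}

Since $1\leq G\leq J\leq\kappa$, every latency curve has
$\CRdet(g)=\Theta(\kappa)$, with absolute implied constants.

\begin{corollary}[Smoothness is necessary]\label{cor:halving}
For every latency curve, each of $\CRdet(g)$ and $\CRrand(g)$ is finite if and
only if the halving factor $D=\sup_{y\geq1}g(\lfloor y/2\rfloor)/g(y)$ is
finite.
\end{corollary}

\begin{corollary}[Power laws]\label{cor:power}
Let $g(x)=(B+x)^{-p}$.  As $p\to\infty$, uniformly over $B\geq1$, both ratios
equal
\[
 (1+o(1))\max\bigl\{(1+1/B)^p,\ \ln p\bigr\}.
\]
For $B=1$ and all sufficiently large $p$, we have
$2^p\leq\CRrand(g)\leq\CRdet(g)\leq2^p+6$.
\end{corollary}

\paragraph{Interpretation and scope.}
The upper bound holds for each budget, whereas the lower bounds choose $m$ and
$k$ according to $g$.  The leading constant is sharp for convex curves as
$\kappa\to\infty$.  For a fixed curve the bounds leave a gap.  The reciprocal
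curve has $J=2$ and $E=G=1$, so the theorem places both of its ratios between
$2$ and $37$.  We have not optimized the lower-order terms, and we make no
claim about running time.

\section{The convex envelope}

The envelope can be built from left to right.  Starting at $y=0$, join
$(y,g(y))$ to the last later point $(y',g(y'))$ that minimizes the slope, and
repeat from $y'$.  The slopes tend to zero as $y'\to\infty$, so this point
exists unless $g$ is constant from $y$ on.  In that case $h$ is constant from
$y$ on and agrees with $g$ there.  Thus $h$ is positive and nonincreasing, and
$h=g$ at both ends of each linear piece of negative slope.

Call the right end $y$ of such a piece a \emph{corner}, and write $-s_y$ for
the slope of the piece.  The expression defining $E$ increases along each
piece.  Hence, if $g$ is not constant,
\begin{equation}\label{eq:corner}
 E=\sup_{\text{corners }y}\frac{y\,s_y}{g(y)}.
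\end{equation}
At a corner $y$, convexity also gives
\begin{equation}\label{eq:support}
 g(x)\geq h(x)\geq g(y)+s_y(y-x)\qquad(0\leq x\leq y).
\end{equation}

\begin{lemma}[Parameter comparison]\label{lem:parameters}
We have $1\leq G\leq J\leq1+E$, $E\leq2(D-1)$, and $D\leq Ge^E$.
\end{lemma}

\begin{proof}
The inequalities $1\leq G\leq J$ hold because $h\leq g$ and $h$ is
nonincreasing.  If $[x,x+1]$ lies in the constant part of $h$, then
$g(x)=h(x+1)$.  Otherwise it lies in a piece $[y',y]$ ending at a corner, and
\[
 g(x)\leq g(y')=g(y)+(y-y')s_y\leq(1+E)h(y)\leq(1+E)h(x+1).
\]
This proves $J\leq1+E$.  Taking $x=\lfloor y/2\rfloor$ in \eqref{eq:support}
and using \eqref{eq:corner} gives $E\leq2(D-1)$.  Finally,
$h(\ell-1)/h(\ell)\leq e^{E/\ell}$ and
$\sum_{\ell=\lfloor y/2\rfloor+1}^y1/\ell\leq1$.  Therefore
$g(\lfloor y/2\rfloor)\leq Ge^Eh(y)\leq Ge^Eg(y)$.
\end{proof}

\section{Three lower-bound constructions}\label{sec:lower}

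Each construction can be continued indefinitely, with online cost growing
linearly.  The additive constant and the first offline move are therefore
negligible.  In the randomized bounds, the input is drawn independently of the
algorithm's random choices, so a competitive inequality may be averaged over
the input.

\subsection{The cost of one missing replica}

\begin{lemma}[Deterministic jump bound]\label{lem:jump-det}
Every latency curve has $\CRdet(g)\geq J$.
\end{lemma}

\begin{proof}
Fix $x\geq0$.  There are integers $y',y''\geq0$ and a rational $\pi\in[0,1]$
with
\[
 x+1=\pi y'+(1-\pi)y'',\qquad h(x+1)=\pi g(y')+(1-\pi)g(y'').
\]
Take $m\geq2$ with $\pi m$ integral, and set $k=m(x+1)-1$.  Every allocation
gives some expert at most $x$ replicas.  In each round, choose such an expert
in the algorithm's previous allocation.  Give it workload $\rho=2/g(x)$ and
give the others zero.  The algorithm pays at least two, whether or not it
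moves.

Offline, take a vector with $\pi m$ entries $y'$ and all other entries $y''$.
Remove one replica, permute the coordinates uniformly at random, and keep this
allocation forever.  Its expected cost per round is at most
$\rho\,(h(x+1)+g(0)/m)$.  The ratio is thus at least
$g(x)/(h(x+1)+g(0)/m)$.  Let $m\to\infty$ and take the supremum over $x$.
\end{proof}

\begin{lemma}[Randomized jump bound]\label{lem:jump-rand}
Every latency curve has $\CRrand(g)\geq\sup_xg(x)/g(x+1)$.
\end{lemma}

\begin{proof}
Fix $x\geq0$ and $n\geq2$.  Identify the $m=n^n$ experts with the leaves of a
complete $n$-ary tree of depth $n$, and set $k=m(x+1)-1$.  Each phase draws a
fresh uniform leaf $a$ and lasts $n$ rounds.  In its $d$-th round, the leaves
below the depth-$d$ ancestor of $a$ get workload zero.  All other experts get
workload $\rho=2/g(x)$.

Condition on everything before this round, and fix an expert to which the
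algorithm gives at most $x$ replicas.  The depth-$d$ ancestor is uniform among
$n$ siblings.  Hence this expert receives workload $\rho$ with probability at
least $1-1/n$, and in that event the algorithm pays at least two.

Offline, give $a$ exactly $x$ replicas and every other expert $x+1$.  A phase
costs at most $n\rho g(x+1)+2$.  The ratio is therefore at least
\[
 \frac{1-1/n}{g(x+1)/g(x)+1/n},
\]
which tends to $g(x)/g(x+1)$.
\end{proof}

\subsection{The cost of high elasticity}

\begin{lemma}[Elasticity bound]\label{lem:elasticity}
Let $g$ be a latency curve and $\Lambda=\ln(1+E)$.  If
$1\leq\Lambda<\infty$, then $\CRrand(g)\geq\Lambda-2\ln\Lambda-5$.  If
$E=\infty$, then $\CRrand(g)=\infty$.
\end{lemma}

\begin{proof}
Fix a corner $y$ and write $E_y=ys_y/g(y)$.  Take $m\geq2$ and $k=(m-1)y$.  In
each round, an independent uniform expert $i$ gets workload $2/s_y$ and the
others get zero.  Write $a_+=\max\{a,0\}$.  By \eqref{eq:support}, the
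algorithm pays at least
\[
 2(y-x_{t,i})_++2(x_{t,i}-x_{t-1,i})_+\geq2(y-x_{t-1,i}).
\]
The expectation of the right side is $2(my-k)/m=2y/m$.

Cut the input greedily into maximal phases containing at most $m-1$ distinct
experts.  By symmetry the phase lengths are independent and identically
distributed.  Their mean is $mH_m-1=mH_{m-1}$, where $H_n$ is the $n$-th
harmonic number.  Offline, leave empty an expert absent from the current phase
and give every other expert $y$ replicas.  This costs $2y/E_y$ per round and at
most $2y$ per phase.  The elementary renewal theorem now gives
\begin{equation}\label{eq:paging}
 \CRrand(g)\geq\frac{1}{m/E_y+1/H_{m-1}}.
\end{equation}

If $E=\infty$, then \eqref{eq:corner} and \eqref{eq:paging} give
$\CRrand(g)\geq H_{m-1}$ for all $m$.  If $1\leq\Lambda\leq10$, the claimed
bound is below the trivial bound of one.  Otherwise choose $y$ with
$E_y\geq E/2$, and let $m=\lceil E/\Lambda^2\rceil$.  Then
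$m/E_y\leq4/\Lambda^2$ and $H_{m-1}\geq\ln m\geq H$, where
$H=\Lambda-2\ln\Lambda-1>0$.  So \eqref{eq:paging} is at least
$H-4H^2/\Lambda^2\geq H-4$.
\end{proof}

\section{A deterministic algorithm}\label{sec:algorithm}

Assume $\kappa<\infty$.  Fix $\theta\geq1$ and $c$ satisfying
\begin{equation}\label{eq:conditions}
 c\geq\Bigl(1+\frac1\theta\Bigr)J,
 \qquad
 c\geq\ln(1+E)+\ln(1+c)+5(\theta+1)+18G.
\end{equation}
We construct a $c$-competitive algorithm.  Set
\[
 Q=\theta+1,\qquad \mu=\frac{18G}{c}\in(0,1),\qquad \gamma=1-\mu,\qquad
 \delta=\frac1{c(1+E)},\qquad L=k+3.
\]
Let $\phi:[0,V]\to[0,1]$ be the continuous function that rises from zero to one
according to
\[
 \phi'=\gamma(1-\phi)+\delta,
\]
except that it pauses at height $2/3$ on an interval of length $3Q/\gamma$.
Call this interval the \emph{plateau}.  Solving the equation gives
$V=\gamma^{-1}(\ln(1+\gamma/\delta)+3Q)$.  Since
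$1+\gamma/\delta\leq(1+c)(1+E)$ and $\gamma c=c-18G$, the second condition in
\eqref{eq:conditions} implies
\begin{equation}\label{eq:capacity}
 V+2Q\leq c.
\end{equation}

\subsection{The rules for one expert}

Each expert stores an integer \emph{level} $x$, \emph{charges}
$v_1,\ldots,v_L\in[0,V]$, and \emph{timers} $w_1,\ldots,w_L\in[0,1]$.  All
start at zero.  Write
\[
 \phi_\ell=\phi(v_\ell),\qquad u_\ell=1-\phi_\ell,\qquad
 z=\sum_{\ell=1}^L\phi_\ell,\qquad U=\sum_{\ell=1}^{x+1}u_\ell.
\]
One may view $\phi_\ell$ as the fraction of the $\ell$-th replica held by a
fractional algorithm.  Call the level $x$ \emph{steep} if $h(x+2)<h(x)/9$.  The
expert is \emph{ready} if $z\geq x+2$ or $w_{x+1}=1$.  Two continuous operations
change its state.

\paragraph{Feed rule.}
An expert is fed only when it is not ready and $x\leq k$.  Put $j=x+1$ and
\begin{equation}\label{eq:rates}
 d_\ell=\frac{c}{g(x)}\bigl(h(\ell-1)-h(\ell)\bigr)\quad(j\leq\ell\leq L),
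 \qquad d_\ell=d_j\quad(1\leq\ell<j).
\end{equation}
These numbers are nonnegative and nonincreasing in $\ell$.  The following rates
are per unit of feed.
\begin{itemize}
\item \emph{Timer mode} applies if $x$ is steep and $U\leq1/4$.  Reset to zero
every positive timer of index at most $j-2$; each such reset is an
\emph{erasure}.  Then raise $w_j$ at rate $1/\theta$.
\item \emph{Charge mode} applies otherwise.  Raise each charge $v_\ell<V$ at
rate $d_\ell$.
\end{itemize}

\paragraph{Drain rule.}
Use the first case that applies.
\begin{enumerate}
\item If a timer of index at least $x$ is positive, lower the one of highest
index at rate $1/Q$.
\item If $z>x$, lower every positive charge at rate one.
\item If $x\geq1$, \emph{step down} by setting $x:=x-1$.
\item Otherwise do nothing.
\end{enumerate}

\subsection{Sharing the budget}

Let $\mathbf x$ be the vector of levels.  Round $t$ is simulated over one unit
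of time.  While no expert is ready, feed the first expert attaining the maximum
in $f_t(\mathbf x)$, at speed $f_t(\mathbf x)/2$.  When an expert is ready,
\emph{step it up} by adding one to its level.  If the levels now sum to $k+1$,
stop the clock and drain all experts at a common speed until one steps down.
In case of a tie, only one does so.  Thus the levels sum to at most $k$ during
feeding and to exactly $k+1$ during draining.

Alongside the simulation, keep an allocation that starts at $x_0$ and dominates
$\mathbf x$ whenever the clock runs.  After a step up and any ensuing drain, at
most one expert is short, by one replica.  The levels then sum to at most $k$,
so another expert has a spare replica and one transfer restores domination.
The output for round $t$ is the value of this allocation at a feeding time of
the round when $f_t(\mathbf x)$ is smallest.

Over all experts, let $S$ be the total feed and $N$ the number of steps up.
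Let $Z$ and $W$ be the total increases, ignoring decreases, of the quantities
$z$ and of the timers.  Let $C$ be $\gamma/3$ times the total increase of
charges inside the plateau.  The output's service in a round is at most the
time average of $f_t(\mathbf x)$, and its movement is bounded by the triangle
inequality.  Hence
\begin{equation}\label{eq:output}
 \ALG\leq2(S+N).
\end{equation}

\begin{lemma}[Counting]\label{lem:counting}
Each expert has at most two positive timers at any time.  Moreover
$N\leq Z+W$, and the number of erasures is at most $C/Q$.
\end{lemma}

\begin{proof}
Consider one expert.  Timer $j$ rises only at level $j-1$, and a step down from
level $x$ requires all timers of index at least $x$ to vanish.  So timers of
index above $x+1$ are always zero.  When timer $j=x+1$ rises, those of index at
most $j-2$ have been erased.  Only $w_{j-1}$ and $w_j$ can then be positive,
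which proves the first claim.

Initially, and at each step down from level $j$, we have $z\leq j$ and $w_j=0$.
At the next step up to level $j$, either $z\geq j+1$ or $w_j=1$.  In between,
$z$ has crossed $[j,j+1]$ upward or $w_j$ has risen by one.  Different values of
$j$ use different timers and intervals with disjoint interiors.  Thus
$N\leq Z+W$.

Both operations preserve $v_1\geq\cdots\geq v_L$.  While timer $j$ rises, we
have $U\leq1/4$ and $z\leq j+1$, so
\[
 2\phi_{j+2}\leq\phi_{j+1}+\phi_{j+2}\leq z-(j-U)\leq\frac54.
\]
When timer $j$ is erased, we have $j+2\leq x+1$ and $U\leq1/4$, so
$\phi_{j+2}\geq3/4$.  Since $5/8<2/3<3/4$, charge $j+2$ has crossed the whole
plateau since that timer last rose.  The crossing contributes at least $Q$ to
$C$.  Erasures of one timer use disjoint time intervals, and different timers
use different charges.
\end{proof}

The simulation is well defined.  A drain lasts at most $2Q+V$, because by then
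any expert of positive level has reached the third drain case.  A round
contains a finite amount of feed, and $Z$ and $W$ grow at bounded rates per unit
of feed.  By Lemma~\ref{lem:counting}, the round therefore has finitely many
steps up.  Between consecutive steps up, a fed expert changes mode at most
once, since $U$ cannot increase during feeding.

\section{Comparison with an offline allocation}

For one expert and an offline replica count $y\in\{0,\ldots,k\}$, define
\begin{equation}\label{eq:potential}
 \psi(y)=cy-\sum_{\ell\leq y}v_\ell
   +\sum_{\ell=1}^L\int_0^{v_\ell}\phi(a)\,da
   +Q\sum_{j=1}^Lw_j\bigl((j+1-y)_+-1\bigr).
\end{equation}
The level does not appear in \eqref{eq:potential}, so steps up and down leave
$\psi$ unchanged.  An erasure raises $\psi(y)$ by at most $Q$.

\begin{lemma}[Offline movement]\label{lem:move}
For $1\leq y\leq k$ we have $0\leq\psi(y)-\psi(y-1)\leq c$.  Also $\psi\geq0$.
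\end{lemma}

\begin{proof}
The difference equals $c-v_y-Q\sum_{j\geq y-1}w_j$.  By
Lemma~\ref{lem:counting} and \eqref{eq:capacity}, it lies in $[0,c]$.  Every
term of $\psi(0)$ is nonnegative.
\end{proof}

In the next two lemmas, a dot denotes the derivative with respect to the amount
of drain or feed applied to this expert.

\begin{lemma}[Drain inequality]\label{lem:drain}
During draining, $\dot\psi(y)\leq y-x$.
\end{lemma}

\begin{proof}
Lowering a timer $j\geq x$ gives
$\dot\psi(y)=1-(j+1-y)_+\leq y-j\leq y-x$.  Lowering the charges gives
$\dot\psi(y)=|\{\ell\leq y:v_\ell>0\}|-z\leq y-x$, because $z>x$.  In the idle
case, $x=0$ and $\dot\psi(y)=0$.
\end{proof}

\begin{lemma}[Feed inequality]\label{lem:feed}
During feeding, apart from erasures,
\[
 1+\dot Z+\dot W+\dot C+\dot\psi(y)\leq c\,\frac{g(y)}{g(x)}.
\]
\end{lemma}

\begin{proof}
We prove the inequality with $h(y)$ in place of $g(y)$.  Put $j=x+1$.  If $x$
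is steep, convexity of $h$ gives
\begin{equation}\label{eq:steep}
 d_j\geq\frac{c}{g(x)}\cdot\frac{h(x)-h(x+2)}2\geq\frac{4c}{9G}\geq8.
\end{equation}

In timer mode, $\dot Z=\dot C=0$ and $\dot W=1/\theta$.  Since $Q=\theta+1$,
the left side equals $(Q/\theta)(j+1-y)_+$.  This vanishes for $y>j$.  For
$y\leq j$, convexity, \eqref{eq:conditions}, and \eqref{eq:steep} yield
\[
 c\,\frac{h(y)}{g(x)}\geq c\,\frac{h(j)}{g(x)}+(j-y)d_j
 \geq\frac cJ+8(j-y)\geq\frac Q\theta(j+1-y),
\]
where we used $Q/\theta\leq2$.

Now consider charge mode, in which $\dot W=0$.  Put $d_*=c\,h(L)/g(x)$.  By
\eqref{eq:rates} and convexity, every integer $0\leq n\leq L$ satisfies
\begin{equation}\label{eq:tail}
 d_*+\sum_{\ell>n}d_\ell\leq c\,\frac{h(n)}{g(x)},
 \qquad\text{with equality if }n\geq x.
\end{equation}
The definition of $E$ gives
\[
 \sum_\ell d_\ell\leq jd_j+c\,\frac{h(j)}{g(x)}
 \leq c(E+1)\frac{h(j)}{g(x)}\leq\frac1\delta.
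\]
A rising charge outside the plateau contributes $d_\ell(\gamma u_\ell+\delta)$
to $\dot Z$.  One inside the plateau contributes
$d_\ell\gamma/3=d_\ell\gamma u_\ell$ to $\dot C$.  Hence
\[
 \dot Z+\dot C\leq\gamma\sum_\ell d_\ell u_\ell+1.
\]
A charge equal to $V$ has $u_\ell=0$, so
\[
 \dot\psi(y)=\sum_{\ell:\,v_\ell<V}d_\ell\bigl(\mathbf 1[\ell>y]-u_\ell\bigr)
 \leq\sum_{\ell>y}d_\ell-\sum_\ell d_\ell u_\ell.
\]
Let $M=d_*+\sum_\ell d_\ell u_\ell$.  Adding the last two bounds and using
\eqref{eq:tail} and $\mu\leq1$, we obtain
\[
 1+\dot Z+\dot C+\dot\psi(y)\leq c\,\frac{h(y)}{g(x)}+2-\mu M.
\]

It remains to show $M\geq2/\mu=c/(9G)$.  If $x$ is steep, then $U>1/4$ in
charge mode, and \eqref{eq:steep} gives $M\geq d_jU\geq c/(9G)$.  Suppose $x$ is
not steep.  The numbers $\phi_\ell\in[0,1]$ sum to at most $x+2$, and the
$d_\ell$ are nonincreasing.  Therefore
$\sum_\ell d_\ell\phi_\ell\leq\sum_{\ell\leq x+2}d_\ell$, and
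\[
 M\geq d_*+\sum_{\ell>x+2}d_\ell=c\,\frac{h(x+2)}{g(x)}
  \geq\frac{c\,h(x)}{9g(x)}\geq\frac c{9G}.\qedhere
\]
\end{proof}

\section{Composition}

\begin{proposition}[Explicit guarantee]\label{prop:upper}
If $\theta\geq1$ and $c$ satisfy \eqref{eq:conditions}, the algorithm of
Section~\ref{sec:algorithm} has $\ALG\leq c\cdot\OPT+2ck$.
\end{proposition}

\begin{proof}
Fix an optimal offline sequence, and let it move at the start of each round.
Let $\Psi=\sum_i\psi_i(y_i)$, where $y$ is its current allocation.  Initially
$\Psi=ck$.  By Lemma~\ref{lem:move}, $\Psi$ is nonnegative and rises by at most
$c$ for each offline transfer, which costs two.

During a drain, Lemma~\ref{lem:drain} gives $\dot\Psi\leq k-(k+1)<0$.  By
Lemma~\ref{lem:counting}, all erasures together raise $\Psi$ by at most $C$.
When expert $i$ is fed in round $t$, the speed is $r_{t,i}g(x_i)/2$.
Lemma~\ref{lem:feed} then shows that $S+Z+W+C+\Psi$ grows by at most
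$c\,r_{t,i}g(y_i)/2\leq c\,f_t(y)/2$ per unit of time.  Summing all changes,
\[
 S+Z+W+C\leq ck+\frac c2\OPT+C.
\]
The claim follows from $N\leq Z+W$ and \eqref{eq:output}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\kappa=\infty$, then $E=\infty$ by Lemma~\ref{lem:parameters}, and
Lemma~\ref{lem:elasticity} applies.  Assume $\kappa<\infty$.

For (a), take $\theta=\sqrt\kappa$.  The first condition in
\eqref{eq:conditions} holds because $(1+1/\theta)J\leq\kappa+\sqrt\kappa$.
Since $1+c\leq34\kappa$ and $\ln\kappa\leq2\sqrt\kappa-2$, we have
$\ln(1+c)\leq2\sqrt\kappa+2$.  The right side of the second condition is thus
at most $\kappa+7\sqrt\kappa+7+18G\leq c$.  Apply
Proposition~\ref{prop:upper}.

For (b), Lemma~\ref{lem:jump-det} gives the bound $J$.  This suffices if
$\kappa=J$.  Otherwise $\kappa=\ln(1+E)\geq1$, and Lemma~\ref{lem:elasticity}
gives the other bound.  Part (c) follows in the same way from
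Lemma~\ref{lem:jump-rand}, whose supremum equals $J$ for convex $g$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:halving}]
By Lemma~\ref{lem:parameters}, the quantities $D$, $E$, and $\kappa$ are all
finite or all infinite.  Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Let $p\geq1$.  The curve is convex and has $J=(1+1/B)^p$.  With
$a=1/(B+y-1)$, the expression defining $E$ is $y((1+a)^p-1)$.  It tends to $p$
as $y\to\infty$, and it is at most $yap(1+a)^{p-1}\leq pJ$.  Hence
$\ln p\leq\ln(1+E)\leq\ln p+\ln(2J)$, and
$\kappa=(1+o(1))\max\{J,\ln p\}$.  Theorem~\ref{thm:main} gives the first claim.

For $B=1$ we have $J=2^p$, which is a lower bound by part (c).  The choices
$\theta=J/6$ and $c=J+6$ satisfy \eqref{eq:conditions} for large $p$.
\end{proof}

\section{Replacing the bottleneck by a sum}

Lemma~\ref{lem:jump-rand} is the only construction that gives positive workload
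to several experts at once.  Its conclusion fails when latencies are added.

\begin{theorem}[Summed latency]\label{thm:sum}
Let $g$ be a convex latency curve with $E<\infty$, and replace the service cost
by $f_t(x)=\sum_ir_{t,i}g(x_i)$.  The deterministic bounds \textup{(a)} and
\textup{(b)} of Theorem~\ref{thm:main} remain valid, but the budget-independent
randomized ratio is $\Theta(\ln(2+E))$.  For $g(x)=(1+x)^{-p}$ with $p\geq1$,
the two ratios are $\Theta(2^p)$ and $\Theta(p)$, respectively.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:jump-det} and~\ref{lem:elasticity} request one expert per
round, so they still apply and give the lower bounds.  For (a), feed all
experts simultaneously, expert $i$ at speed $r_{t,i}g(x_i)/2$, and process ready
experts one at a time.  The total speed is again $f_t(\mathbf x)/2$, so
\eqref{eq:output} holds.  Summing Lemma~\ref{lem:feed} over the experts again
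bounds the growth of $S+Z+W+C+\Psi$ by $c\,f_t(y)/2$.  The rest of the proof is
unchanged.

For the randomized upper bound, let $B=\max\{1,\lceil E\rceil\}$ and
$g_B(x)=h(x/B)$.  This curve is convex.  Suppose that $n\geq1$ is an integer,
that $y=\lceil n/B\rceil$, and that $h$ has slope $-s$ on $[y-1,y]$.  Then
\[
 \frac{g_B(n-1)-g_B(n)}{g_B(n)}\leq\frac{s}{B\,h(y)}\leq\frac E{By}.
\]
Thus $g_B$ has jump at most two and elasticity at most $E$.  Run the
deterministic algorithm for $g_B$ with budget $Bk$, initial allocation $Bx_0$,
and workloads $Br_t$.  Its ratio is $c=O(\ln(2+E))$, and this refined instance
has optimum at most $B\cdot\OPT$.

Represent the refined allocation as a sum of $B$ allocations of mass $k$, any
two of which differ by at most one in each coordinate.  Initially they all
equal $x_0$.  To follow a transfer from $i$ to $j$, pick a copy $a$ with largest
$i$-th coordinate.  If its $j$-th coordinate is smallest among the copies,
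perform the transfer in $a$.  Otherwise pick a copy $b$ with smallest $j$-th
coordinate.  Since $b_j<a_j$, some $\ell\notin\{i,j\}$ has $b_\ell=a_\ell+1$.
Transfer from $i$ to $\ell$ in $a$, and from $\ell$ to $j$ in $b$.  In both
cases the representation is preserved.

The copies together move at most twice as much as the refined algorithm.  Their
total service equals the refined service, because $h$ interpolates $g$
linearly.  Following one uniformly random copy therefore costs at most
$2c\cdot\OPT+4ck$ in expectation.  Finally, $(1+x)^{-p}$ has $J=2^p$ and
$2^p-1\leq E\leq p2^p$.
\end{proof}

\section{Relation to paging and allocation, and open directions}
\label{sec:related}

Each of the two features identified in~\cite{DAmbrosio} supports one of that
paper's conclusions.  A bounded halving factor is equivalent to a
budget-independent ratio.  The bottleneck objective removes the first-order
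benefit of randomization for every convex curve, while a sum can make that
benefit exponential.

The closest general results concern allocation on a star.  Bansal, Buchbinder,
Madry, and Naor give a fractional algorithm whose guarantee is logarithmic in
$k$~\cite{BBMN}.  Bansal and Coester obtain ratio $O(\log m)$ for a divisible
resource with nonincreasing convex costs~\cite{BC}.  Those bounds grow with the
size of the instance.  Theorem~\ref{thm:main} concerns integral allocations
with bottleneck cost, and its bounds depend only on the curve.  The logarithm
of $E$ parallels the logarithmic ratio of randomized paging against a slightly
smaller offline cache~\cite{Young91,BBN}.  Deterministic paging does not attain
that logarithm~\cite{ST}, whereas here a deterministic algorithm does when $J$
is small.

Several ingredients are borrowed.  Using one variable for each replica index
follows~\cite{BBMN}, and the shifted exponential $\phi$ is modeled on
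primal-dual paging~\cite{BBN}.  Draining all experts together is the eviction
principle of Landlord~\cite{Young02}.  The continuous-time simulation comes
from metrical task systems~\cite{BLS}.  Lazy domination of required levels
appears in~\cite{HLX}, and rounding with hysteresis in~\cite{DAmbrosio}.
Lemma~\ref{lem:elasticity} adapts the harmonic lower bound for
paging~\cite{Fiat}, in the form given in~\cite{MR}.  The exchange between two
copies in Theorem~\ref{thm:sum} is the usual rounding of fractional
paging~\cite{BBK}.  The new algorithmic step is the coupling of timers to the
plateau, which keeps the two first-order costs from adding.

Three questions remain.  For nonconvex curves, our bounds on the randomized
ratio can be exponentially far apart, and we do not know whether the term
linear in $G$ is needed deterministically.  For convex curves with $J$ close to
$\ln E$, the second-order term is not determined.  Finally, we have not found
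the optimal ratio as a joint function of the curve and a fixed budget $k$.

\end{document}
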